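# On the Complexity of Exact and Approximate Local Optimality in Bilevel Mixed-Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bilevel program, the leader learns the value of a decision by solving the follower's problem. Existing guarantees on true local optimality therefore assume that this problem can be solved or approximated. We study when that assumption is needed, for binary leader's decisions, nonnegative leader's costs and $k$-flip neighborhoods with constant $k\ge2$. First, on any problem class closed under simple changes to the leader's side, finding a local optimum within a factor $1+\varepsilon$ is equivalent, up to a constant factor in $\varepsilon$, to estimating the *difference* between the values of two neighbors. The values themselves are never needed. Second, we classify the guarantees available for interdiction problems with a packing follower. Factor 2 is always attainable in polynomial time, even for weighted clique interdiction, where every smaller constant is NP-hard. A fully polynomial scheme exists if and only if the follower's problem has one. A polynomial scheme exists for all binary $p$-extendible followers with constant $p$, including APX-hard ones. Its running time is doubly exponential in $1/\varepsilon$, which is necessary under the exponential time hypothesis. Third, finding an exact local optimum of knapsack or weighted clique interdiction is complete for $\mathrm{PLS}^{\mathrm{NP}}$, the class of local search problems with an NP oracle.

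**Keywords:** bilevel mixed-integer optimization, interdiction, local search, computational complexity

## 1 Introduction

A bilevel program describes two decision-makers who move in turn. The *leader* commits to a decision, the *follower* answers by solving a problem that depends on it, and the leader's cost depends on both choices. Such models appear in interdiction, pricing and network design (Kleinert et al. 2021). With integer follower's variables they are $\Sigma_2^p$-hard (Jeroslow 1985), so it is natural to settle for a locally optimal decision. This paper asks how hard such a decision is to compute.

We study bilevel mixed-integer linear programs (bilevel MILPs) given by

$$[\mathbf{BP}]:\quad \min_{x\in\mathcal X}\ z(x):=a^\top x+\varphi(x),\qquad \mathcal X:=\{x\in\{0,1\}^n: Hx\le h\},$$

where $\varphi(x):=d^\top y^*(x)$, and $y^*(x)$ maximizes $c^\top y$ over

$$\mathcal Y(x):=\{y\in\{0,1\}^{m_1}\times\mathbb R_+^{m_2}: Fy+Lx\le f\}.$$

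Our main special class is *interdiction with a packing follower*, denoted by [**IP**]. Here $d=c\ge0$, $F\ge0$, $f\ge0$, $n=n_1+n_2$, and

$$\mathcal Y(x)=\{y\in\{0,1\}^{n_1}\times[0,1]^{n_2}: Fy\le f,\ y\le \mathbf 1-x\}.$$

The follower is *binary* if $n_2=0$. In *knapsack interdiction*, the follower is binary and $F$ has one row. In *weighted clique interdiction*, the follower is binary and has a constraint $y_i+y_j\le1$ for each non-edge of a graph.

**Values and differences.** Clemente and Prokopyev (preprint) ask which local guarantees can be obtained efficiently for [**BP**]. They run a scaled local search in which the follower's problem is solved with relative error $\delta$. When $d$ is a positive multiple of $c$, their output is locally optimal within a factor $(1+\varepsilon)/(1-\delta)$. This gives a fully polynomial scheme for knapsack interdiction. It gives no constant factor in polynomial time for clique interdiction, their other benchmark. They leave open how the complexity of the follower's problem affects what local search can achieve.

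We show that the relevant question is whether $\varphi(x)-\varphi(x')$ can be estimated for neighbors $x$ and $x'$. This can be much easier than estimating $\varphi(x)$.

**Main contributions.**

(*i*) **Approximate local search is equivalent to estimating differences.** We give a local search algorithm for [**BP**] that sees only noisy differences and never evaluates the objective. Conversely, on classes closed under simple changes to the leader's side, every algorithm for approximate local optimality yields such estimates (Theorem 1). For [**IP**], it follows that a fully polynomial scheme exists exactly when the follower's problem has an FPTAS (Theorem 2).

(*ii*) **Interdiction admits local guarantees that the follower's approximability does not explain.** Every instance of [**IP**] can be solved to local optimality within a factor 2 in polynomial time. If a binary follower's partial solutions can be completed with relative error $\delta$, the factor becomes $1+\delta+\varepsilon$ (Theorem 3). Both bounds are sharp unless P = NP (Theorem 4). For binary $p$-extendible followers with constant $p$, such as weighted 3-dimensional matching, every fixed factor $1+\varepsilon$ is attainable (Theorem 5). The doubly exponential dependence on $1/\varepsilon$ is necessary under the exponential time hypothesis (Theorem 6).

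(*iii*) **Exact local optimality remains hard when MILPs are solved for free.** It is $\mathrm{PLS}^{\mathrm{NP}}$-complete for knapsack and weighted clique interdiction, already with $a=0$, a cardinality budget and the 2-flip neighborhood (Theorem 7).

**Our technical assumptions.** Ties in the follower's problem are broken in the leader's favor, and there are no coupling constraints. We write $|I|$ for the encoding length of an instance and assume the following.

- **A1:** The data are rational, $a\ge0$ and $d\ge0$. A point $x^0\in\mathcal X$ is given, and $\mathcal Y(x)$ is nonempty and bounded for all $x\in\mathcal X$.
- **A2:** The neighborhood is the $k$-flip neighborhood for a constant $k\ge2$.
- **A3:** An integer $Z\ge2$ of polynomial encoding length is known such that all nonzero values of $a^\top x$, $\varphi(x)$ and $z(x)$ on $\mathcal X$, and all nonzero $|c_i|$, lie in $[1/Z,Z]$.

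Appendix A shows that A3 follows from A1. It also shows that the factor 2 in (*ii*) does not extend to all of [**BP**].

**The remainder of the paper.** Section 2 reviews related work, and Section 3 fixes the solution concepts. Section 4 presents the equivalence, Section 5 treats interdiction, and Section 6 treats exact local optimality. Section 7 concludes. Proofs are in the appendix, and Table 1 summarizes the results for three followers.

| Local guarantee | Knapsack | Weighted independent set, maximum degree 4 | Weighted clique |
|---|---|---|---|
| factor 2 | polynomial | polynomial | polynomial |
| factor $1+\varepsilon$, fixed $0<\varepsilon<1$ | polynomial | polynomial | NP-hard |
| fully polynomial scheme | exists | none unless P = NP | none unless P = NP |
| exact | $\mathrm{PLS}^{\mathrm{NP}}$-complete | NP-hard | $\mathrm{PLS}^{\mathrm{NP}}$-complete |

Table 1: Complexity of local optimality in interdiction. The first three knapsack entries are due to Clemente and Prokopyev.

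## 2 Literature review

**Bilevel optimization.** Global optimization is $\Sigma_2^p$-complete for knapsack interdiction (Caprara et al. 2014), also with unit interdiction costs (Boggio Tomasaz et al. 2024). The same holds for clique interdiction and many related problems (Grüne and Wulf 2025; Grüne et al. 2026). The class [**IP**] essentially consists of the monotone interdiction games of Fischetti et al. (2019). Approximation algorithms for these games often replace the follower's value function by an approximation of it; see, e.g., Weninger (2026).

**Local search in the single-level setting.** Johnson et al. (1988) introduce the class PLS. Orlin et al. (2004) introduce approximate local optimality and obtain a fully polynomial scheme for linear 0-1 problems with efficiently searchable neighborhoods. Both works assume that the objective can be evaluated. Ajtai et al. (2016) study selection from an explicit list using imprecise comparisons. In Section 4, by contrast, the search space is exponentially large, only neighbors can be compared, and the size of the error is unknown.

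**Local search in the bilevel setting.** Prokopyev and Ralphs (2024) prove that finding a local optimum of a continuous bilevel linear program is NP-hard. For binary leaders, the closest work is that of Clemente and Prokopyev, described above. They also prove that checking approximate local optimality is NP-hard and that standard local search may take exponentially many steps. Neither fact determines the complexity of *finding* a local optimum. Indeed, Theorem 3 finds an approximate one without being able to evaluate it.

**Ideas borrowed from other areas.** Inequalities (1) and (2) below are familiar in reoptimization, where they give ratios of the form $1/2$ and $1/(1+\delta)$ (Ausiello et al. 2008; Bilò et al. 2008; Boria et al. 2012). There, an optimal solution of the neighboring instance is part of the input. Here no optimal solution is ever known.

Algorithm 2 is a non-oblivious local search in the sense of Khanna et al. (1998). Theorem 4 uses the selection argument of Selman (1979), and Theorem 5 averages over scales in the spirit of Baker (1994). Theorem 7 uses lexicographically maximal oracle answers (Krentel 1988) and moves the oracle into a coNP invariant, as in Beckmann and Buss (2009). It also protects items by duplication, as is usual in interdiction reductions (Grüne and Wulf 2025).

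## 3 Local optimality criteria

**Neighborhood.** The neighbors of $x\in\mathcal X$ are the points of
$$N(x):=\{x'\in\mathcal X:\|x-x'\|_1\le k\}.$$

### 3.1 Exact follower: local and approximate local optimality

**Definition 1.** Let $\alpha\ge1$. A decision $x\in\mathcal X$ is a *factor-$\alpha$ local optimum* if $z(x)\le\alpha z(x')$ for all $x'\in N(x)$. For $\alpha=1$, it is an *exact local optimum*. ■

The case $\alpha=1+\varepsilon$ is the $\varepsilon$-local optimality of Clemente and Prokopyev. It refers to the follower's true optimal response, whatever an algorithm computes internally.

A *polynomial scheme* finds a factor-$(1+\varepsilon)$ local optimum in polynomial time for each fixed $\varepsilon>0$. It is *fully polynomial* if its running time is also polynomial in $1/\varepsilon$. NP-hardness of a search problem is meant under Turing reductions.

### 3.2 Inexact follower: difference oracles

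**Definition 2.** An *$\eta$-difference oracle* receives neighbors $x,x'\in\mathcal X$ and returns a rational number $D(x,x')$ with
$$\big|D(x,x')-\big(\varphi(x)-\varphi(x')\big)\big|\le\eta\max\{\varphi(x),\varphi(x')\}.$$
We set $D(x,x):=0$. ■

The oracle reveals neither $\varphi(x)$ nor the absolute size of its own error.

For [**IP**] we use the following notation.

- $S(x):=\{i:x_i=0\}$ is the set of available items.
- $v(S)$ is the follower's optimal value when only the items in $S$ are available, so $\varphi(x)=v(S(x))$.
- $v_t(S):=\max\{v(R):R\subseteq S,\ |R|\le t\}$ and $\varphi_t(x):=v_t(S(x))$.
- For a binary follower, we identify solutions with sets and write $c(Y):=\sum_{i\in Y}c_i$.

Thus $\varphi_t$ is the value of a follower who uses at most $t$ items. For constant $t$, it is computable in polynomial time by enumeration and linear programming.

### 3.3 Example: maximum weighted clique interdiction problem

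Let $a=0$ and $k=2$, and allow the leader to delete at most $h$ vertices. Let $x$ delete the $h$ heaviest ones. A neighbor $x'$ can be better only if it deletes a new vertex $i$, and it must then release a vertex $j$ with $c_j\ge c_i$. Since $\{j\}$ is a clique,
$$\varphi(x)\le c_i+\varphi(x')\le c_j+\varphi(x')\le2\varphi(x').$$
Thus $x$ is a factor-2 local optimum, although maximum clique weight cannot be approximated within any constant factor unless P = NP. Section 5 extends this observation to all of [**IP**] and shows that the constant 2 is optimal.

## 4 Relationships between local optimality and differences

Approximate local search usually stops when the best gain is a small fraction of the current value. With a difference oracle, the current value is unknown. A reported gain may be a large true improvement of a small value, or mere noise on a large value. The search may therefore move uphill and cycle.

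Algorithm 1 walks for a fixed number of steps and chooses its output afterwards. Since the objective is nonnegative, the gains reported after step $t$, suitably discounted, give a lower bound on the value at step $t$. The algorithm returns a point whose reported gain is small compared with this bound.

**Algorithm 1** - local search with differences

1. Choose an integer $T=O(\eta^{-1}\log Z)$ with $T\ge\eta^{-1}\ln(2Z^2)$.
2. For $t=0,\dots,T-1$, let $x^{t+1}$ maximize $a^\top(x^t-x')+D(x^t,x')$ over $x'\in N(x^t)$. Let $g_t\ge0$ be the maximum.
3. Set $B_T\leftarrow1/Z$.
4. For $t=T-1,\dots,0$, set $B_t\leftarrow(1-\eta)(B_{t+1}+g_t)$. If $g_t\le3\eta B_t$, return $x^t$.

Call a class of instances *leader-closed* if it is closed under three operations:

- replacing $a$ by any nonnegative rational vector;
- adding constraints to $\mathcal X$, with a new feasible starting point;
- substituting $1-x_j$ for $x_j$ in all constraints.

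For subclasses of [**IP**], the third operation is not required.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ be rational.*

(*i*) *For any instance of* [**BP**] *and any $\eta$-difference oracle with $\eta=\varepsilon/14$, Algorithm 1 returns a factor-$(1+\varepsilon)$ local optimum. It makes $O(n^k\varepsilon^{-1}\log Z)$ oracle calls.*

(*ii*) *On a leader-closed class, a $3\varepsilon$-difference oracle can be implemented with $O(\log(Z/\varepsilon))$ calls to any algorithm that finds factor-$(1+\varepsilon)$ local optima.*

Hence a leader-closed class has a polynomial scheme if and only if it has a polynomial-time $\eta$-difference oracle for every fixed $\eta>0$. The same holds for fully polynomial schemes, with oracles that are also polynomial in $1/\eta$. In the latter case, differences can be added up to recover values.

**Theorem 2.** *Let $\mathcal F$ be a class of packing followers. Consider all instances of* [**IP**] *with a follower in $\mathcal F$ and arbitrary leader's data $(a,H,h)$. They admit a fully polynomial scheme for local optimality if and only if the problems in $\mathcal F$, with any set of items removed, admit an FPTAS.*

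The "if" direction is essentially the result of Clemente and Prokopyev. Theorem 2 shows that their hypothesis is necessary for a fully polynomial scheme. We next show that it is not necessary for weaker guarantees.

## 5 Finding an approximate local optimal solution in interdiction

### 5.1 A factor of two for every packing follower

Setting coordinates of a follower's solution to zero preserves feasibility. Hence $v$ is monotone and subadditive. For neighbors $x$ and $x'$, this gives

$$\varphi(x)\le v\big(S(x)\setminus S(x')\big)+v\big(S(x)\cap S(x')\big)\le\varphi_k(x)+\varphi(x').\tag{1}$$

So a follower restricted to $k$ items already bounds how much one move can reduce $\varphi$.

**Algorithm 2** - local search against a $k$-item follower

1. Set $x\leftarrow x^0$.
2. While some $x'\in N(x)$ satisfies $2a^\top x'+\varphi_k(x')<a^\top x+\varphi_k(x)$, set $x\leftarrow x'$.
3. Return $x$.

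An approximation algorithm for the follower improves the factor. Suppose the follower is binary. Given $x\in\mathcal X$ and a feasible set $R\subseteq S(x)$ with $|R|\le k$, a *$\delta$-completion* is a feasible set $Y$ with $R\subseteq Y\subseteq S(x)$ such that $c(Y\setminus R)$ is at least $1-\delta$ times its largest possible value. For knapsack, clique and set packing, the completion problem is an instance of the same problem. Any algorithm with relative error $\delta$ then provides $\delta$-completions.

**Theorem 3.** (*i*) *For every instance of* [**IP**]*, Algorithm 2 returns a factor-2 local optimum in polynomial time.*

(*ii*) *Suppose that the follower is binary and that $\delta$-completions can be computed in deterministic polynomial time, where $\delta\in[0,1]$. Then a factor-$(1+\delta+\varepsilon)$ local optimum can be found in time polynomial in $|I|$ and $1/\varepsilon$.*

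Part (*i*) permits arbitrary leader's constraints, arbitrary costs $a\ge0$ and mixed-integer followers. In part (*ii*), the factor stays bounded as $\delta\to1$, whereas $(1+\varepsilon)/(1-\delta)$ does not.

### 5.2 Sharpness

**Theorem 4.** *Fix a rational $\delta\in(0,1]$ and a constant $1\le\alpha<1+\delta$. Finding a factor-$\alpha$ local optimum of weighted clique interdiction is NP-hard, even with $a=0$, a budget of one vertex, and on a family of instances whose $\delta$-completions are computable in polynomial time.*

Taking $\delta=1$ shows that the threshold for weighted clique interdiction is exactly 2.

### 5.3 Polynomial schemes for followers that have none

A binary follower is *$p$-extendible* (Mestre 2006), for an integer $p\ge1$, if the following holds. Whenever $B$ is feasible, $A\subseteq B$, $e\notin B$ and $A\cup\{e\}$ is feasible, one can delete at most $p$ items of $B\setminus A$ from $B\cup\{e\}$ and obtain a feasible set.

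This property holds if $F$ is integral with column sums at most $p$. Examples are weighted $p$-set packing, $p$-dimensional matching, and independent set in graphs of maximum degree $p$. For $p\ge3$, none of these has a PTAS unless P = NP.

**Theorem 5.** *Consider* [**IP**] *with a binary follower, and let $\varepsilon\in(0,1]$. A factor-$(1+\varepsilon)$ local optimum can be found*

(*i*) *in time $|I|^{O(k(p+2)^{14/\varepsilon})}$ if the follower is $p$-extendible;*

(*ii*) *in time $|I|^{O(k\kappa/\varepsilon)}$ if $0<\max_ic_i\le\kappa\min_ic_i$.*

Part (*ii*) covers unweighted clique interdiction. It holds for a simple reason: either the follower's solutions are small enough to enumerate, or all differences are negligible.

Part (*i*) allows arbitrary weights. Deleting one item may then trigger a chain of exchanges that changes the follower's entire solution. We show that the *average* of $\varphi_t$ over a geometric sequence of sizes $t$ has almost the same differences as $\varphi$, although it may be far below $\varphi$. The resulting exponent is very large, and the next theorem shows that this cannot be avoided.

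**Theorem 6.** *There is a constant $\beta>0$ such that finding a factor-$(1+\beta/\log_2 n)$ local optimum of* [**IP**] *is NP-hard when the follower solves weighted independent set in a graph of maximum degree 4. Under the exponential time hypothesis, no scheme for these instances runs in time $|I|^{2^{o(1/\varepsilon)}}$.*

## 6 Finding an exact local optimal solution

The class PLS requires an objective that can be evaluated in polynomial time. With an NP-hard follower, the appropriate class is its relativization $\mathrm{PLS}^{\mathrm{NP}}$. It consists of the search problems that reduce in polynomial time to the following one.

> **SINK.** A Boolean circuit with SAT-oracle gates maps each input $u$ to a successor $\sigma(u)$ of the same length and a cost $\nu(u)\in\mathbb Z_{\ge0}$. Find $u$ with $\nu(\sigma(u))\ge\nu(u)$.

**Theorem 7.** *For every constant $k\ge2$, finding an exact local optimum is $\mathrm{PLS}^{\mathrm{NP}}$-complete for weighted clique interdiction and for knapsack interdiction. Both statements hold with $a=0$ and $\mathcal X=\{x\in\{0,1\}^n:\mathbf 1^\top x\le h\}$. In the knapsack case, each profit may be taken equal to the item's size.*

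The reduction must overcome two restrictions. The leader's cost is a single maximum over the follower's solutions, rather than an arbitrary oracle computation. Also, the leader cannot consult the oracle to construct a neighbor. We let the local search itself discover the oracle's answers, by lowering an upper bound whose validity the follower can challenge.

Theorem 7 has two consequences. First, polynomially many calls to an MILP solver cannot find an exact local optimum unless they suffice for all of $\mathrm{PLS}^{\mathrm{NP}}$. The same applies to schemes polynomial in $|I|$ and $\log(1/\varepsilon)$, because $\varepsilon<1/Z$ forces exactness for integer data.

Second, the problem is not $\Sigma_2^p$-hard unless $\Sigma_2^p=\Pi_2^p$. A local optimum always exists and can be verified with an NP oracle, so the argument of Johnson et al. (1988) applies one level higher.

## 7 Conclusion and further research directions

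Approximate local optimality in bilevel MILPs is governed by the difficulty of comparing neighbors. For interdiction with a packing follower, comparisons of inverse-polynomial accuracy are as hard as approximating the follower's problem to such accuracy. Comparisons of constant accuracy can be much easier, and factor 2 needs no approximation algorithm at all. Exact local optimality is $\mathrm{PLS}^{\mathrm{NP}}$-complete even for a follower with an FPTAS.

These are worst-case statements about local guarantees. They imply no bound relative to the global optimum, and we have not tested the algorithms numerically.

Theorem 1 loses a constant factor in $\varepsilon$, so it does not identify the best factor for a class without a polynomial scheme. Finding that factor for specific followers remains open. It would also be useful to identify classes with $d\ne c$ that have efficient difference oracles, since Algorithm 1 applies to them unchanged.

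## References

Ajtai, M., Feldman, V., Hassidim, A., and Nelson, J. (2016). "Sorting and selection with imprecise comparisons". *ACM Transactions on Algorithms* 12.2.

Alimonti, P. and Kann, V. (2000). "Some APX-completeness results for cubic graphs". *Theoretical Computer Science* 237, pp. 123–134.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). "Proof verification and the hardness of approximation problems". *Journal of the ACM* 45.3, pp. 501–555.

Ausiello, G., Bonifaci, V., and Escoffier, B. (2008). "Complexity and approximation in reoptimization". Cahier du LAMSADE 281.

Baker, B. S. (1994). "Approximation algorithms for NP-complete problems on planar graphs". *Journal of the ACM* 41.1, pp. 153–180.

Beckmann, A. and Buss, S. R. (2009). "Polynomial local search in the polynomial hierarchy and witnessing in fragments of bounded arithmetic". *Journal of Mathematical Logic* 9.1, pp. 103–138.

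Bilò, D., Widmayer, P., and Zych, A. (2008). "Reoptimization of weighted graph and covering problems". *WAOA 2008*.

Boggio Tomasaz, A., Carvalho, M., Cordone, R., and Hosteins, P. (2024). "On the completeness of several fortification-interdiction games in the Polynomial Hierarchy". arXiv:2406.01756.

Boria, N., Monnot, J., and Paschos, V. Th. (2012). "Reoptimization of some maximum weight induced hereditary subgraph problems". *LATIN 2012*, LNCS 7256, pp. 73–84.

Caprara, A., Carvalho, M., Lodi, A., and Woeginger, G. J. (2014). "A study on the computational complexity of the bilevel knapsack problem". *SIAM Journal on Optimization* 24.2, pp. 823–838.

Clemente, E. C. and Prokopyev, O. A. (preprint). "On local search in bilevel mixed-integer linear programming". University of Zurich.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. (1996). "Interactive proofs and the hardness of approximating cliques". *Journal of the ACM* 43.2, pp. 268–292.

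Fischetti, M., Ljubić, I., Monaci, M., and Sinnl, M. (2019). "Interdiction games and monotonicity, with application to knapsack problems". *INFORMS Journal on Computing* 31.2, pp. 390–410.

Grüne, C., Johannes, B., Orlin, J. B., and Wulf, L. (2026). "Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP". arXiv:2602.12350.

Grüne, C. and Wulf, L. (2025). "The complexity of blocking all solutions". arXiv:2502.05348.

Impagliazzo, R. and Paturi, R. (2001). "On the complexity of $k$-SAT". *Journal of Computer and System Sciences* 62.2, pp. 367–375.

Jeroslow, R. G. (1985). "The polynomial hierarchy and a simple model for competitive analysis". *Mathematical Programming* 32.2, pp. 146–164.

Johnson, D. S., Papadimitriou, C. H., and Yannakakis, M. (1988). "How easy is local search?" *Journal of Computer and System Sciences* 37.1, pp. 79–100.

Khanna, S., Motwani, R., Sudan, M., and Vazirani, U. (1998). "On syntactic versus computational views of approximability". *SIAM Journal on Computing* 28.1, pp. 164–191.

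Kleinert, T., Labbé, M., Ljubić, I., and Schmidt, M. (2021). "A survey on mixed-integer programming techniques in bilevel optimization". *EURO Journal on Computational Optimization* 9, 100007.

Krentel, M. W. (1988). "The complexity of optimization problems". *Journal of Computer and System Sciences* 36.3, pp. 490–509.

Mestre, J. (2006). "Greedy in approximation algorithms". *ESA 2006*, LNCS 4168, pp. 528–539.

Orlin, J. B., Punnen, A. P., and Schulz, A. S. (2004). "Approximate local search in combinatorial optimization". *SIAM Journal on Computing* 33.5, pp. 1201–1214.

Prokopyev, O. A. and Ralphs, T. K. (2024). "On the complexity of finding locally optimal solutions in bilevel linear optimization". Preprint.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Selman, A. L. (1979). "P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP". *Mathematical Systems Theory* 13, pp. 55–65.

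Weninger, N. (2026). "A simple $(2+\epsilon)$-approximation for knapsack interdiction". arXiv:2604.21877.

## A Justification of the technical assumptions for Section 1

**Assumption A3.** Fix $x$ and the binary part of $y^*(x)$. The continuous part minimizes a linear function over a face of a polytope, so it can be taken to be a vertex. Its encoding length is bounded by a fixed polynomial in $|I|$ (Schrijver 1986, Chapter 10). The same then holds for $\varphi(x)$ and $z(x)$. Hence $Z=2^{\mathrm{poly}(|I|)}$ satisfies A3.

**Cited hardness results.** We use two standard consequences of the PCP theorem.

**Fact 1** (Feige et al. 1996; Arora et al. 1998). *For each constant $\gamma>0$, there is a polynomial-time map from CNF formulas to graphs whose vertices are partitioned into $K$ independent sets, called groups, with the following properties. If the formula is satisfiable, there is a clique with $K$ vertices. Otherwise, every clique has at most $\gamma K$ vertices.*

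**Fact 2** (Alimonti and Kann 2000; Arora et al. 1998). *There is a constant $\beta_0>0$ for which it is NP-hard to estimate the independence number of an $M$-vertex graph of maximum degree 3 within an additive error $\beta_0M$.*

**Comments on the class [IP].** The next proposition shows why Theorem 3 assumes that $d=c$ and that each leader's variable removes one item.

**Proposition 1.** *For every constant $\alpha\ge1$, finding a factor-$\alpha$ local optimum of* [**BP**] *with one leader's variable is NP-hard in each of the following cases:*

(*a*) *the follower solves a knapsack problem, the leader can remove one item, and $d\neq c$;*

(*b*) *the follower solves a clique problem, $d=c$, and the leader's variable removes many vertices.*

*Proof.* We may assume that $\alpha$ is an integer.

(*a*) Take a Subset Sum instance with positive integers $w_i$ and target $W\ge1$. The knapsack has capacity $2W$ and three kinds of items:

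- for each $i$, an item with size and profit $2w_i$ and leader's cost 0;
- a dummy item with size 0, profit 1 and leader's cost 1;
- a special item with size $2W$, profit $2W-1$ and leader's cost $\alpha(1+\alpha)$.

Choosing $x=1$ removes the special item and costs $\alpha$, so $z(1)=1+\alpha$. At $x=0$, the follower takes the special item exactly on no-instances. Thus $z(0)=1$ on yes-instances and $z(0)=1+\alpha(1+\alpha)$ on no-instances. The only factor-$\alpha$ local optimum is $x=0$ in the first case and $x=1$ in the second.

(*b*) Use Fact 1 with $\gamma=1/(4\alpha^2)$ and vertex weights $1/K$. Choosing $x=1$ removes all vertices and costs $1/(2\alpha)$. The only factor-$\alpha$ local optimum is $x=1$ if the formula is satisfiable, and $x=0$ otherwise. ■

## B Proofs for Section 4

### B.1 Proof of Theorem 1(*i*)

Since $0\le\varphi\le z$, all neighbors $x,x'$ satisfy
$$\big|a^\top(x-x')+D(x,x')-\big(z(x)-z(x')\big)\big|\le\eta\max\{z(x),z(x')\}.\tag{B.1}$$
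Write $z_t:=z(x^t)$. For the analysis, define $B_t$ by the recursion in line 4 for every $t$. All $B_t$ are positive.

*The lower bounds are valid.* By (B.1),
$$z_{t+1}+g_t\le z_t+\eta\max\{z_t,z_{t+1}\}.$$
If $z_{t+1}\le z_t$, the right side is $(1+\eta)z_t\le z_t/(1-\eta)$. Otherwise, $(1-\eta)z_{t+1}+g_t\le z_t$. Since $g_t\ge0$, both cases give
$$(1-\eta)(z_{t+1}+g_t)\le z_t.$$
Backward induction from $B_T=1/Z$ yields
$$B_t\le z_t+1/Z\qquad(0\le t\le T).\tag{B.2}$$

*Some test succeeds.* Suppose that $g_t>3\eta B_t$ for all $t<T$. Using $1/(1-\eta)\le1+2\eta$, we obtain
$$B_{t+1}=\frac{B_t}{1-\eta}-g_t<(1-\eta)B_t.$$
By (B.2), $B_0\le2Z$. Hence $1/Z=B_T<2Ze^{-\eta T}\le1/Z$, a contradiction.

*The output has the required quality.* Let $x^t$ be returned, and let $x'\in N(x^t)$ satisfy $z(x')<z_t$. Then $z_t\ge1/Z$, so (B.2) gives $B_t\le2z_t$. By (B.1) and the choice of $g_t$,
$$z_t-z(x')\le g_t+\eta z_t\le3\eta B_t+\eta z_t\le7\eta z_t=\tfrac{\varepsilon}{2}z_t.$$
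Therefore $z_t\le z(x')/(1-\varepsilon/2)\le(1+\varepsilon)z(x')$.

Each of the $T$ steps makes $O(n^k)$ oracle calls. The encoding length of each $B_t$ is polynomial in $T$, the input length and the lengths of the oracle's answers. ■

### B.2 Proof of Theorem 1(*ii*)

Fix distinct neighbors $x,x'$. Put $\Delta:=\varphi(x)-\varphi(x')$ and $\mu:=\max\{\varphi(x),\varphi(x')\}$. We compute a number $g(x,x')$ with
$$\Delta^+-2\varepsilon\mu\le g(x,x')\le\Delta^++\varepsilon\mu,\tag{B.3}$$
where $\Delta^+:=\max\{\Delta,0\}$. Then $D(x,x'):=g(x,x')-g(x',x)$ has error at most $3\varepsilon\mu$.

In an instance of [**IP**] with $x'\le x$, monotonicity gives $\Delta\le0$, and we set $g:=0$. In every other case, there is an index $j$ with $x_j=0$ and $x'_j=1$, after complementing one variable if necessary. No complementation is needed for [**IP**].

Restrict the leader's decision $u$ to $\{x,x'\}$ by the linear equations $u=x+u_j(x'-x)$. Set $a:=\theta e_j$ for a parameter $\theta\ge0$. The two decisions now have values $\varphi(x)$ and $\varphi(x')+\theta$. Run the given algorithm. Definition 1 implies:

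- if it returns $x$, then $\theta\ge\varphi(x)/(1+\varepsilon)-\varphi(x')\ge\Delta-\varepsilon\mu$;
- if it returns $x'$, then $\theta\le\Delta+\varepsilon\mu$.

Consider the multiples of $\varepsilon/Z$, from 0 to the first one above $2Z$. At the last of them, the answer must be $x$. If the answer at 0 is also $x$, then $\Delta\le\varepsilon\mu$, and $g:=0$ satisfies (B.3).

Otherwise, bisection finds a multiple $\theta$ with answer $x'$ such that $\theta+\varepsilon/Z$ has answer $x$. This takes $O(\log(Z/\varepsilon))$ calls and does not require the answers to be monotone. Set $g:=\theta$.

The upper bound in (B.3) holds because the answer at $\theta$ is $x'$. The lower bound is trivial if $\Delta\le0$. If $\Delta>0$, then $\mu\ge1/Z$, so
$$g\ge\Delta-\varepsilon\mu-\varepsilon/Z\ge\Delta-2\varepsilon\mu.\qquad■$$

### B.3 Proof of Theorem 2

An FPTAS gives values $\tilde\varphi(x)\in[(1-\eta)\varphi(x),\varphi(x)]$. Then $\tilde\varphi(x)-\tilde\varphi(x')$ is an $\eta$-difference oracle, and Theorem 1(*i*) applies.

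Conversely, suppose that a fully polynomial scheme exists. By Theorem 1(*ii*), applied with $\mathcal X=\{0,1\}^n$, there is an $\eta$-difference oracle that runs in time polynomial in $|I|$ and $1/\eta$.

Let $S_0$ be the set of available items, and let $\delta\in(0,1)$ be the desired accuracy. Compute $\tau:=v_1(S_0)$. Monotonicity and subadditivity give $\tau\le v(S_0)\le n\tau$. If $\tau=0$, return $y=0$. Otherwise put $\eta:=\delta/(2n^2)$. For $i\in S\subseteq S_0$, the oracle estimates $v(S)-v(S\setminus\{i\})$ with error at most $\eta n\tau$.

Start from $S=S_0$, and delete items one at a time as long as some item has an estimate of at most $\eta n\tau$. Each deletion loses at most $2\eta n\tau$. The final set therefore satisfies
$$v(S)\ge v(S_0)-\delta\tau\ge(1-\delta)v(S_0).$$
At termination, $v(S)>v(S\setminus\{i\})$ for every $i\in S$. Hence every optimal solution on $S$ has support exactly $S$. Fixing the binary variables in $S$ to 1 and solving the remaining linear program produces a solution of value $v(S)$. ■

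## C Proofs for Section 5

### C.1 Proof of Theorem 3

(*i*) Let $x$ be the output and let $x'\in N(x)$. By (1), the stopping condition and $\varphi_k\le\varphi$,
$$z(x)\le a^\top x+\varphi_k(x)+\varphi(x')\le2a^\top x'+\varphi_k(x')+\varphi(x')\le2z(x').$$

It remains to bound the number of steps. Let $x^0,x^1,\dots$ be the iterates. The potential $a^\top x+\varphi_k(x)$ decreases at every step. Hence, for $s<t$,
$$a^\top x^s+\varphi_k(x^s)\ge a^\top x^{t-1}+\varphi_k(x^{t-1})>2a^\top x^t+\varphi_k(x^t).$$
If $\varphi_k(x^s)=\varphi_k(x^t)$, then $a^\top x^s>2a^\top x^t$. By A3, each value of $\varphi_k$ therefore occurs at most $2+2\log_2Z$ times.

Every value of $\varphi_k$ equals $v(R)$ for some $R$ with $|R|\le k$, so there are at most $(n+1)^k$ values. The algorithm thus takes $O(n^k\log Z)$ steps, each in polynomial time.

(*ii*) Let $\hat\varphi(x)$ be the largest weight of the computed completions, over all feasible $R\subseteq S(x)$ with $|R|\le k$. Then $\hat\varphi\le\varphi$.

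Let $Y^*$ be optimal at $x$, let $x'\in N(x)$, and put $R:=Y^*\setminus S(x')$. We have $|R|\le k$, and $Y^*\setminus R$ is feasible at $x'$. Therefore
$$\hat\varphi(x)\ge c(R)+(1-\delta)c(Y^*\setminus R)\ge\varphi(x)-\delta\varphi(x').\tag{2}$$

Put $\hat z(x):=a^\top x+\hat\varphi(x)$. Move from $x$ to a neighbor $x'$ as long as $\hat z(x)>(1+\varepsilon)\hat z(x')$. The nonzero values of $\hat z$ lie in $[1/Z,Z]$, so for $\varepsilon\le1$ there are $O(\varepsilon^{-1}\log Z)$ moves. The final point is a weak $\varepsilon$-local optimum in the terminology of Clemente and Prokopyev. By (2), each of its neighbors satisfies
$$z(x)\le\hat z(x)+\delta\varphi(x')\le(1+\varepsilon)\hat z(x')+\delta\varphi(x')\le(1+\varepsilon+\delta)z(x').\qquad■$$

### C.2 Proof of Theorem 4

Choose $\gamma>0$ with $\alpha(1+\gamma)<1+\delta$. For a formula $\pi$, build a graph $G(\pi)$ as follows.

1. Take the graph of Fact 1 and give each vertex weight $1/K$.
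2. Add to each group a *spare* vertex of weight $(1-\delta)/K$, adjacent to all vertices of all other groups, including their spares.
3. Replace every vertex by two nonadjacent copies with the same weight and adjacencies.
4. Add an *apex* of weight $\delta$, adjacent to all other vertices.

Without the apex, the maximum clique weight is 1 if $\pi$ is satisfiable, and at most $1-\delta+\delta\gamma$ otherwise. By step 3, deleting a single vertex other than the apex does not change the maximum clique weight.

Given formulas $\pi_0$ and $\pi_1$, take the disjoint union of $G(\pi_0)$ and $G(\pi_1)$, with $a=0$ and budget 1. Any two feasible decisions are neighbors.

*Completions.* A nonempty clique $R$ lies in one component. Add that component's apex if it is available, and an available spare from every group that $R$ misses. Any completion gains at most $1/K$ from such a group, and ours gains $(1-\delta)/K$. This is a $\delta$-completion. For $R=\varnothing$, try both components and keep the better result.

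*Hardness.* Suppose that $\pi_j$ is satisfiable and $\pi_{1-j}$ is not. Deleting the apex of $G(\pi_j)$ gives value at most $1+\delta\gamma\le1+\gamma$. Every other decision gives value $1+\delta$. So the only factor-$\alpha$ local optimum deletes that apex.

Given a formula, let $\pi_0$ and $\pi_1$ result from fixing its first variable, and compute a factor-$\alpha$ local optimum. Continue with $\pi_1$ if it deletes the apex of $G(\pi_1)$, and with $\pi_0$ otherwise. This step preserves satisfiability. Repeating it for every variable decides SAT. ■

### C.3 Proof of Theorem 5

We first verify the sufficient condition stated in Section 5.3. Let $F$ be integral with column sums at most $p$, and let $A,B,e$ be as in the definition. For each row $r$, mark $F_{re}$ items of $B\setminus A$ with a positive entry in that row, or all such items if there are fewer. Delete the marked items from $B\cup\{e\}$. The load of row $r$ is now at most its load under $B$, or equal to its load under $A\cup\{e\}$. At most $p$ items are deleted.

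**Lemma 1.** *If the follower is $p$-extendible and $R,B$ are feasible, there is $B'\subseteq B\setminus R$ such that $R\cup B'$ is feasible and $|B\setminus B'|\le p|R|$.*

*Proof.* Insert the items of $R\setminus B$ into $B$ one at a time. At each insertion, apply the definition with $A$ equal to the part of $R$ already present. At most $p$ items outside $R$ are deleted each time. Let $B'$ be what remains of $B\setminus R$. Then
$$|B\setminus B'|\le|R\cap B|+p|R\setminus B|\le p|R|.\qquad■$$

**Lemma 2.** *Let the follower be $p$-extendible, let $J\ge1$, and put $t_j:=k(p+2)^j$. Define*
$$\Phi(x):=\frac1J\sum_{j=0}^{J-1}\varphi_{t_j}(x).$$
*Then $\Phi(x)-\Phi(x')$ is a $(1/J)$-difference oracle.*

*Proof.* Let $x,x'$ be neighbors, and let $Y$ be optimal at $x$. Rank the items of $Y$ by nonincreasing weight. Let $Y_j$ consist of those with rank at most $t_j$, and put $w_j:=c(Y_{j+1}\setminus Y_j)$. Then $\sum_jw_j\le\varphi(x)$.

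Fix $j$. Let $R\subseteq S(x')$ be feasible with $|R|\le t_j$ and $c(R)=\varphi_{t_j}(x')$. Apply Lemma 1 to $R$ and $B:=(Y\setminus Y_j)\cap S(x')$. The resulting set $B'$ omits at most
$$k+pt_j\le(p+1)t_j=t_{j+1}-t_j$$
items of $Y\setminus Y_j$. By the ranking, these items weigh at most $w_j$ in total. Since $R\cup B'$ is feasible at $x'$ and $c(Y_j)\le\varphi_{t_j}(x)$,
$$\varphi(x')\ge c(R)+c(B')\ge\varphi_{t_j}(x')+\varphi(x)-\varphi_{t_j}(x)-w_j.$$
Averaging over $j=0,\dots,J-1$ gives
$$\varphi(x)-\varphi(x')\le\Phi(x)-\Phi(x')+\varphi(x)/J.$$
Exchanging $x$ and $x'$ gives the other inequality. ■

*Proof of Theorem 5.* Put $\eta:=\varepsilon/14$.

(*i*) Take $J:=\lceil1/\eta\rceil$. We can evaluate $\Phi$ by enumerating all sets of at most $k(p+2)^{14/\varepsilon}$ items. Lemma 2 and Theorem 1(*i*) give the claim.

(*ii*) Let $t:=\lceil k\kappa/\eta\rceil$. By (1), neighbors satisfy $|\varphi(x)-\varphi(x')|\le k\max_ic_i$. Check by enumeration whether $S(x)$ or $S(x')$ contains a feasible set of $t$ items. If so, then
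$$\max\{\varphi(x),\varphi(x')\}\ge t\min_ic_i\ge\frac{k\max_ic_i}{\eta},$$
and $D(x,x'):=0$ is a valid answer. If not, then $\varphi=\varphi_t$ at both points, and we compute the difference exactly. Theorem 1(*i*) again applies. ■

### C.4 Proof of Theorem 6

Let $G$ be a graph from Fact 2, with independence number $\iota(G)$. After adding isolated vertices and dividing $\beta_0$ by 4, we may assume that it has $M=2^\ell$ vertices, with $\ell\ge2$ even.

Take a complete binary tree with levels $0,\dots,\ell$, and join its $M$ leaves to the vertices of $G$ by a perfect matching. Vertices on level $j$ have weight $2^{\ell-j}$, and vertices of $G$ have weight 1. The resulting graph has $n=3M-1$ vertices and maximum degree at most 4.

Consider the $M$ paths that run from the root down to a leaf and then to its partner in $G$. The weight of each vertex equals the number of these paths through it. Hence the weight of an independent set is the sum, over all paths, of the number of its vertices on the path.

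Each path has $\ell+2$ vertices, of which at most $\ell/2+1$ can be chosen. The even levels attain this bound on every path. The optimal value is therefore $M(\ell/2+1)$.

Now delete the root. Each path has $\ell+1$ vertices left, and it can contain $\ell/2+1$ chosen vertices only if its endpoint in $G$ is chosen. The optimal value is thus at most $M\ell/2+\iota(G)$. The odd levels together with a maximum independent set of $G$ attain this value.

Deleting the root therefore lowers the value by exactly $M-\iota(G)$. By Theorem 1(*ii*), an algorithm for factor $1+\varepsilon$ estimates this difference within $3\varepsilon M(\ell/2+1)\le3\varepsilon M\log_2n$. For $\varepsilon\le\beta_0/(3\log_2n)$, the error is at most $\beta_0M$. This proves the first claim with $\beta:=\beta_0/3$.

For $\varepsilon=\Theta(1/\log n)$, a running time of $|I|^{2^{o(1/\varepsilon)}}$ is $2^{n^{o(1)}}$. Since $n$ is polynomial in the length of the original formula, this contradicts the exponential time hypothesis (Impagliazzo and Paturi 2001). ■

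## D Proof of Theorem 7

**Membership.** Scale $a$ and $c$ by a common factor to make them integral. With an NP oracle, $z(x)$ is computable by binary search. For $x\in\mathcal X$, let $\nu(x):=z(x)$ and let $\sigma(x)$ be a best neighbor. For $x\notin\mathcal X$, let $\sigma(x):=x^0$ and $\nu(x):=z(x^0)+1$. The solutions of this SINK instance are exactly the local optima.

For hardness, fix an instance of SINK. Every $k$-flip local optimum is a 2-flip local optimum, so it suffices to decode the latter.

### D.1 Removing the oracle from the moves

List the $q$ oracle gates in topological order. A *record* is a string $\rho=(b_1,\dots,b_q,w_1,\dots,w_q)$ of some fixed length $\ell$. Here $b_j$ is a claimed answer for gate $j$, and $w_j$ is a truth assignment.

Evaluate the circuit on $u$ using the claimed answers, and call the outputs $\sigma(u,\rho)$ and $\nu(u,\rho)$. The record is *valid for $u$* if, whenever $b_j=1$, the assignment $w_j$ satisfies the formula that reaches gate $j$. All of this is computable in polynomial time.

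Read records as integers in $[0,2^\ell)$, with $b_1$ most significant. The record 0 is always valid. Let $\rho^*(u)$ be the largest valid record.

All answers in $\rho^*(u)$ are correct. Indeed, suppose that the first $j-1$ are correct, so that gate $j$ receives its true query. If the query is unsatisfiable, validity forces $b_j=0$. If it is satisfiable, maximality forces $b_j=1$. Hence $\sigma(u,\rho^*(u))=\sigma(u)$ and $\nu(u,\rho^*(u))=\nu(u)$.

We may assume that $\rho^*(u_0)$ is known for some input $u_0$. To arrange this, add an input bit, which is 0 in every successor. When this bit is 1, the circuit sends unsatisfiable formulas to all oracle gates and outputs the all-zero successor and a cost above all original costs. No new solution is created. For such an input, the largest valid record has all answers 0 and all other bits 1.

A *state* is a triple $s=(u,\rho,\rho')$. Write $u':=\sigma(u,\rho)$. The state is *sound* if
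$$\rho=\rho^*(u)\quad\text{and}\quad\rho'\ge\rho^*(u').$$
An unsound state has a certificate that can be checked in polynomial time. Either $\rho$ is invalid for $u$, or one exhibits a valid record for $u$ above $\rho$, or a valid record for $u'$ above $\rho'$. The state $\bar s:=(u_0,\rho^*(u_0),2^\ell-1)$ is sound.

Define the polynomial-time functions
$$V(s):=2^\ell\nu(u,\rho)+\rho',\qquad
\Gamma(s):=\begin{cases}(u,\rho,\rho'-1)&\text{if }\rho'\text{ is not valid for }u',\\ (u',\rho',2^\ell-1)&\text{otherwise.}\end{cases}$$
In the first case $\rho'>0$, since 0 is valid.

**Lemma 3.** *If $s=(u,\rho,\rho')$ is sound, then so is $\Gamma(s)$. If, in addition, $V(\Gamma(s))\ge V(s)$, then $u$ solves SINK.*

*Proof.* If $\rho'$ is not valid for $u'$, then $\rho'>\rho^*(u')$. So $\Gamma(s)$ is sound and $V(\Gamma(s))=V(s)-1$.

If $\rho'$ is valid, then $\rho'=\rho^*(u')$. So $\Gamma(s)$ is sound and $V(\Gamma(s))<2^\ell(\nu(u')+1)$. Since $V(s)\ge2^\ell\nu(u)$, the inequality $V(\Gamma(s))\ge V(s)$ implies $\nu(u')\ge\nu(u)$. Finally, $u'=\sigma(u)$. ■

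### D.2 Reducing the moves to single flips

We use two registers, following Johnson et al. (1988). Let $r$ be the length of a state, and put $h:=2r+1$. Write $\xi\in\{0,1\}^h$ as $(j,s^0,s^1)$, where $j$ is one bit and $s^0,s^1$ are states. Define
$$\Psi(\xi):=\begin{cases}(r+1)V(s^j)+\|s^{1-j}-\Gamma(s^j)\|_1&\text{if }s^j\text{ is sound},\\ \Omega+\|s^j-\bar s\|_1&\text{otherwise.}\end{cases}$$
Here $\Omega$ is an integer of polynomial length that exceeds the first expression for every $\xi$.

Let $\psi(\xi,w)$ equal the second expression if $w$ certifies that $s^j$ is unsound, and the first expression otherwise. Then $\psi$ is computable in polynomial time and
$$\Psi(\xi)=\max_w\psi(\xi,w).$$

**Lemma 4.** *If no single flip of $\xi=(j,s^0,s^1)$ decreases $\Psi$, then the first component of $s^j$ solves SINK.*

*Proof.* If $s^j$ were unsound, it would differ from $\bar s$. Flipping a differing bit would decrease $\Psi$, whether or not the new state is sound. Hence $s^j$ is sound.

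Next, $s^{1-j}=\Gamma(s^j)$, since otherwise a flip in $s^{1-j}$ decreases $\Psi$. Thus $\Psi(\xi)=(r+1)V(s^j)$, and $s^{1-j}$ is sound by Lemma 3.

Flipping $j$ gives a value of at most $(r+1)V(\Gamma(s^j))+r$. As this flip does not improve, $V(\Gamma(s^j))\ge V(s^j)$. Lemma 3 now applies. ■

### D.3 Weighted clique interdiction

Take a Boolean circuit of fan-in at most two that computes $\psi(\xi,w)$ in binary. Let it have $Q$ nodes, including its inputs, and distinct output nodes $o_0,\dots,o_{b-1}$. Put
$$B:=2^b,\qquad P:=(Q+1)B,\qquad M:=(2h+1)P.$$
We describe a graph by its *conflicts*, that is, its non-edges. Cliques are then the conflict-free sets. There are three kinds of vertices.

- **Circuit vertices.** For each node, there is one vertex for each assignment to that node and its direct predecessors that is consistent with the gate. Its weight is $B$, plus $2^i$ if the node is $o_i$ and is assigned 1. Two circuit vertices conflict if they assign different values to some node.
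- **Literals.** For each $i\le h$, there is a pair $\lambda_i^0,\lambda_i^1$, each of weight $M+P$. The literal $\lambda_i^e$ conflicts with the circuit vertices that assign $1-e$ to the input $\xi_i$. Literals do not conflict with each other.
- **Defaults.** For each $i\le h$, there is a vertex of weight $M$ that conflicts only with $\lambda_i^0$ and $\lambda_i^1$.

Finally, replace each vertex other than a literal by $h+1$ copies, which inherit its conflicts and also conflict with each other. Set $a=0$ and let the budget be $h$. Some copy of each such vertex always survives, so the follower's value depends only on which literals are deleted.

A conflict-free set of circuit vertices contains at most one vertex per node, so it weighs less than $P$. If it has $Q$ vertices, it describes an evaluation of the circuit on some $(\xi,w)$ and weighs $QB+\psi(\xi,w)$. If it has fewer, it weighs less than $QB$.

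*Every local optimum deletes exactly one literal per pair.* Let $U(x)$ be the number of pairs in which no literal is deleted. The follower can take all available literals, and a default for each pair with no available literal. Conversely, an untouched pair and its defaults contribute at most $2(M+P)$, and any other pair and its defaults contribute at most $M+P$. Therefore
$$(h+U(x))M\le\varphi(x)<(h+U(x))(M+P)+P\le(h+U(x)+1)M.$$
Any move that lowers $U$ thus strictly lowers $\varphi$.

Suppose that $U(x)\ge1$. Mark one deleted literal in each pair that has one. At most $h-1$ vertices are marked. If fewer than $h$ vertices are deleted, delete a literal of an untouched pair. Otherwise, do the same while releasing an unmarked deleted vertex. This feasible move flips at most two variables and lowers $U$.

Hence a local optimum $x$ has $U(x)=0$. By the budget, it deletes exactly one literal per pair and nothing else.

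*Decoding.* For any decision $x$ of this form, let $\lambda_i^{\xi_i}$ be the available literal of pair $i$. A clique that omits an available literal weighs less than
$$(h-1)(M+P)+M+P=h(M+P).$$
So an optimal clique contains all $h$ available literals. Its circuit vertices must agree with $\xi$, and their best choice is a complete evaluation. Thus
$$\varphi(x)=h(M+P)+QB+\Psi(\xi).$$
Exchanging the two literals of pair $i$ is a feasible 2-flip, and it flips $\xi_i$. A local optimum therefore gives a string $\xi$ to which Lemma 4 applies.

### D.4 Knapsack interdiction

Number the conflicts of the graph from 1 to $E$. Create one item for each vertex and $h+1$ *slack* items for each conflict. Let $\Lambda$ be one plus the number of items plus the total vertex weight, and put $C:=\sum_{e=1}^E\Lambda^e$. Define the instance as follows.

- The size of a vertex item is its weight plus the sum of $\Lambda^e$ over all conflicts $e$ that contain it.
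- The size of a slack item for conflict $e$ is $\Lambda^e$.
- Profits equal sizes, and the capacity is $C+\Lambda-1$.
- We keep $a=0$ and the budget $h$.

All numbers have polynomial encoding length.

No carries occur when sizes are added in base $\Lambda$. Hence a set of items has total size in $[C,C+\Lambda-1]$ exactly when its digits $1,\dots,E$ all equal 1. Its vertex items are then conflict-free, and its total size is $C$ plus their weight.

Conversely, every conflict-free set of available vertices extends to such a set, because each conflict retains an available slack item. The knapsack value therefore equals $C$ plus the clique value of Section D.3, and it again depends only on the deleted literals.

The argument of Section D.3 now applies unchanged, with slack items treated like the other non-literals. Every local optimum yields a solution of SINK in polynomial time. ■
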